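\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\alg}{\texttt{QFedMX}}

\begin{document}
\title{\LARGE Federated Exploration in Linear MDPs over Finite-Rate Erasure Channels:\\ Linear Speedup with Near-Linear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated temporal difference learning evaluates a fixed policy with a linear speedup while sending only vectors of the size $m$ of the model. When the agents must explore and find a good policy, the best known method for linear MDPs sends covariance matrices, at a total cost of order $m^3$ numbers per agent. We show that a number of bits nearly linear in $m$ is enough \emph{for the entire run}. We propose \alg{}, an algorithm in which the server does nothing but average vectors received over finite-rate erasure channels. With $N$ agents, $T$ episodes per agent, horizon $H$, and finitely many actions, its total regret has leading term $\tO(H^4\sqrt{mNT})$, whatever the rate of the channel. Each agent uploads $\tO(mH^2/p)$ bits in all, where $p$ is the delivery probability, and downloads $\tO(mH^2)$ bits. No coverage or eigenvalue assumption is needed. A lower bound for arbitrary protocols shows that, for fixed $H$, the leading term and the up-link cost are both optimal up to logarithmic factors. The key step reduces exploration to $O(H\log|\cA|)$ on-policy evaluations, a number that does not depend on the dimension.
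\end{abstract}

\section{Introduction}
How many bits must $N$ agents exchange to learn a good policy $N$ times faster than one agent could alone? Federated reinforcement learning (FRL) promises such a speedup without pooling raw trajectories, and the value of the promise depends on the answer. For \emph{policy evaluation} with $m$ linear features, speedups under Markovian sampling were proved in \cite{khodadadian}. Dal Fabbro, Mitra and Pappas \cite{dalfabbro} showed that they survive quantization and packet drops, and pointed to more involved RL problems as the next target. Later work treats one-shot averaging \cite{tian} and adaptive quantization \cite{maity}. For \emph{tabular control}, communication-efficient algorithms are known both with a generative model \cite{salgia} and with exploration \cite{zheng}.

Much less is understood when exploration and function approximation occur together. The standard model is the linear Markov decision process (MDP) \cite{jin}. The cooperative algorithms of \cite{dubey,min,hsu} share trajectories. The recent Fed-LSVI algorithm of Liang, Zhang and Xue \cite{liang} avoids this, and is the closest work to ours. For $T\ge Nm$ it has regret $\tO(H^2\sqrt{m^3NT})$, and each agent communicates $\tO(m^3H^2+Nm^3H)$ real numbers over a perfect channel. The cubic cost has two sources. A confidence ellipsoid has $m^2$ entries, and the usual determinant-doubling rule refreshes it about $mH$ times. Yet an optimal policy is described by only $mH$ numbers. We therefore ask: \textit{Can agents explore with a linear speedup when their total communication is nearly linear in $m$?}

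\textbf{Contributions.} We answer this question affirmatively for finite action sets. Theorem~\ref{th:main} gives a polynomial-time algorithm whose regret has leading term $\tO(H^4\sqrt{mNT})$. It uses $\tO(H^2)$ averaging steps and $\tO(mH^2/p)$ up-link bits per agent over the Bernoulli erasure channel of \cite{dalfabbro}. Relative to \cite{liang}, this removes a factor $m^2$ from the communication and a factor $m$ from the regret, while the regret loses a factor $H^2$. Theorem~\ref{th:lower} shows that no protocol improves on $\sqrt{mNT}$, and that attaining it requires $\widetilde\Omega(m/p)$ bits per agent. The case $H=1$ is the stochastic contextual linear bandit. There, near-linear communication was obtained in \cite{amani} using knowledge of the context distribution, which we do not need.

Our main tool replaces the elliptical potential argument. The agents evaluate how uncertain their \emph{current} policy is about its own future, and multiply each action probability by the resulting action value. After $\lceil H\ln|\cA|\rceil$ repetitions, the data cover \emph{every} policy (Lemma~\ref{lem:key}). We then show that each step of an evaluation takes one round of averaging, with error bars, however ill-conditioned the features are.

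Several ingredients have earlier origins. The reweighting rule is the expectation-maximization update of Dayan and Hinton \cite{dayan}, applied here to uncertainty. For one state it is close to the multiplicative algorithm for optimal design \cite{silvey}, and our telescoping product follows the analysis of that algorithm by Cohen, Cousins, Lee and Yang \cite{ccly}. We also use one-shot averaging \cite{zdw}, randomized confidence bonuses \cite{ash}, a leave-one-out bound on leverage scores \cite{clmmps}, and action elimination \cite{evendar}. The lower bound adapts the Fisher information method of Barnes, Han and \"Ozg\"ur \cite{bho}. Exploration with few policy deployments is studied in \cite{huang,qiao}, but those algorithms hold all data centrally and estimate whole covariance matrices.

\section{System Model and Problem Formulation}
\label{sec:model}
Each of $N$ agents interacts with an independent copy of the same episodic MDP. The MDP has horizon $H$, an action set $\cA$ of size $A\ge2$, and a finite state space $\cS$ whose size enters none of our bounds. Every episode starts from an independent draw of an unknown distribution $\nu_1$, which may be a point mass. At step $h$, action $a$ in state $s$ produces an \emph{outcome} $(r,s')$ whose law depends only on $(h,s,a)$. The reward $r\in[0,1]$ has mean $\bar r_h(s,a)$, and $s'\sim P_h(\cdot|s,a)$. We write $P_hf(s,a)=\sum_{s'}P_h(s'|s,a)f(s')$. Let $J(\pi)$ be the expected total reward of a policy $\pi$, and let $J^*=\max_\pi J(\pi)$.

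\textbf{Linear Function Approximation.} The agents know a feature map $\phi:\cS\times\cA\to\mathbb R^m$ with Euclidean norm $\|\phi(s,a)\|\le1$.

\begin{assumption}\label{ass:lin}
There are unknown $\theta^r_h\in\mathbb R^m$ and $\mu_h:\cS\to\mathbb R^m$, and a known $B\ge1$, such that
\[
\bar r_h(s,a)=\langle\phi(s,a),\theta_h^r\rangle,\quad P_h(s'|s,a)=\langle\phi(s,a),\mu_h(s')\rangle,\quad \|\theta^r_h\|\le B,\quad \sum_{s'}\|\mu_h(s')\|\le B .
\]
\end{assumption}
This is the linear MDP of \cite{jin}. The usual normalization gives $B\le m^{3/2}$, and only $\log B$ will matter.

\textbf{Communication Model.} In each slot $t\in[T]$, agent $i$ plays one episode with a policy $\pi_{i,t}$. It may then send the server one packet of at most $R\ge1$ bits. The packet arrives with probability $p\in(0,1]$, independently of everything else, and is erased otherwise. As in \cite{dalfabbro}, the down-link is reliable, although we also count its bits. There are no links between agents. Performance is measured by
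\[
\Reg(T)=\sum_{i=1}^N\sum_{t=1}^T\big(J^*-J(\pi_{i,t})\big).
\]
Given a failure probability $\delta\in(0,1/2]$, set
\begin{equation}\label{eq:par}
Z=\frac{2mAHNTB}{\delta},\quad \xi=\frac1Z,\quad L=\lceil10\ln Z\rceil,\quad \lambda=\frac1{NB^2},\quad K=\lceil H\ln A\rceil .
\end{equation}
The notation $\tO$ hides powers of $L$. Note that $Z\ge8$, $L\ge20$ and $K\le HL$.

All communication takes place in \emph{exchanges}. In an exchange, each agent holds at most $10L+1$ vectors in $\mathbb R^m$, each of norm at most $Z^2$. It rounds their entries to the nearest multiple of $\xi/\sqrt m$, obtaining a message of a fixed length $M=O(mL^2)$ bits. It cuts the message into packets and sends each packet $\lceil L/p\rceil$ times. This takes
\[
D=\lceil M/R\rceil\,\lceil L/p\rceil
\]
slots. The server averages the vectors over the agents, counting an incomplete message as zero. It rounds the averages to the same grid and broadcasts them. If all messages arrive, each broadcast vector is within $\xi$ of the exact average.

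Exchanges compute two kinds of objects. A \emph{batch} $\cD=(\cD_1,\dots,\cD_N)$ at step $h$ consists of a list $\cD_i$ of step-$h$ tuples $(s,a,r,s')$ at each agent. Agent $i$ forms, and keeps to itself, the matrix
\[
\Lambda_i=\lambda I+\sum_{\cD_i}\phi(s,a)\phi(s,a)^\top .
\]

\begin{definition}[\textbf{Sketch}]
Agent $i$ draws fresh uniform $z_{i,j}\in\{\pm1\}^m$ and uploads $\Lambda_i^{-1/2}z_{i,j}$, for $j\in[5L]$. With $u_j$ the broadcast averages, the \emph{width} of the batch is
\[
w[\cD](s,a)=\min\Big\{1,\;2\sqrt L\,\Big(\max_j|\langle\phi(s,a),u_j\rangle|+2\xi\Big)\Big\}.
\]
\end{definition}

\begin{definition}[\textbf{Fit}]
A \emph{target of range $Y\in[1,H]$} is $y=\chi r+f(s')$, where $\chi\in\{0,1\}$, $f\ge0$ and $\chi+\max f\le Y$. Agent $i$ uploads $\Lambda_i^{-1}\sum_{\cD_i}\phi(s,a)\,y$. With $\hat\theta$ the broadcast average, the \emph{fit} is $\hat g(s,a)=\clip_{[0,Y]}\langle\phi(s,a),\hat\theta\rangle$. It estimates $g=\chi\bar r_h+P_hf$.
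\end{definition}
The uploaded vectors have norm at most $\max\{\sqrt{m/\lambda},HT/\lambda\}\le Z^2$, as required.

\textbf{The \alg{} Algorithm.} The name stands for quantized federated multiplicative exploration. The algorithm runs in phases $\ell=1,2,\dots$ until slot $T$. It maintains nonempty \emph{active sets} $\cA_h(s)$, initially equal to $\cA$. A policy is \emph{active} if it uses only active actions. Phase $\ell$ has batch size $n=n_\ell=2^\ell D$ and consists of two parts.

\textit{Exploration.} Let $\rho^1_h(\cdot|s)$ be uniform on $\cA_h(s)$. For $k=1,\dots,K$:
\begin{enumerate}
\item Each agent plays $\rho^k$ for $2Hn$ episodes and keeps exactly one tuple from each. For every $h$, the step-$h$ tuples of $n$ prescribed episodes go to a batch $\cD^k_h$, and those of $n$ others go to a batch $\cE^k_h$.
\item Set $U^k_{H+1}=0$. For $h=H,\dots,1$, use one exchange to sketch $\cD_h^k$ and $\cE_h^k$, and to compute the fit $\hat g^k_h$ of the target $U^k_{h+1}(s')$, of range $1$, on $\cD^k_h$. Define
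\begin{equation}\label{eq:G}
G^k_h=\min\big\{1,\;w[\cE^k_h]+w[\cD^k_h]+\hat g^k_h\big\},\qquad U^k_h(s)=\sum_a\rho^k_h(a|s)\,G^k_h(s,a).
\end{equation}
\item Reweight the policy. Widths are positive, so we may set
\begin{equation}\label{eq:update}
\boxed{\;\rho^{k+1}_h(a|s)=\rho^k_h(a|s)\,\frac{G^k_h(s,a)}{U^k_h(s)}.\;}
\end{equation}
\end{enumerate}

\textit{Elimination.} Each agent merges its parts of $\cE_h^1,\dots,\cE_h^K$, which gives a batch $\cE_h$. Set $V^\pm_{H+1}=0$. For $h=H,\dots,1$, use one exchange to sketch $\cE_h$, and to compute on $\cE_h$ the fits $\hat g^\pm_h$ of the two targets $r+V^\pm_{h+1}(s')$, of range $H$. Define
\[
Q^\pm_h=\clip_{[0,H-h+1]}\big(\hat g_h^\pm\pm Hw[\cE_h]\big),\qquad V_h^\pm(s)=\max_{a\in\cA_h(s)}Q_h^\pm(s,a).
\]
The active sets of the next phase are
\[
\cA'_h(s)=\big\{a\in\cA_h(s):\;Q^+_h(s,a)\ge\min\{V_h^-(s),V_h^+(s)\}\big\}.
\]
During exchanges, the agents play $\rho^1$ and discard the data. All of the functions above are evaluated on demand. Their values at a state $s$ depend only on $\phi(s,\cdot)$ and on past broadcasts. The running time is therefore polynomial and independent of $|\cS|$.

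\textbf{Objective and Challenges.} We want the regret per agent to scale as $\sqrt{mT/N}$. Three difficulties arise. First, a phase changes the exploration policy only $K$ times, while there may be $m\gg K$ directions to discover. Second, a direction may be well sampled by the group and absent from one agent's data, in which case that agent spoils the average. Third, a sketch with $5L\ll m$ vectors misses most of $\mathbb R^m$, so the widths can be wrong at some states. We must show that no policy reaches those states often.

\section{Main Result}
\begin{theorem}\label{th:main}
Under Assumption~\ref{ass:lin}, there is a universal constant $C$ such that, with probability at least $1-\delta$, \alg{} satisfies
\begin{equation}\label{eq:main}
\frac{\Reg(T)}N\le C\left(H^4L^{5/2}\sqrt{\frac{mT}{N}}+H^5L^4m+\frac{H^3L^2}{p}\Big(1+\frac{mL^2}{R}\Big)\right).
\end{equation}
The whole run uses $O(H^2L^2)$ exchanges. Each agent sends $O(mH^2L^5/p)$ bits and receives $O(mH^2L^4)$ bits.
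\end{theorem}

The converse applies to every protocol in our communication model. It allows randomization, event-triggered messages, any $R$, and an unlimited down-link.

\begin{theorem}\label{th:lower}
There is a universal $c>0$ with the following property. Let $m\ge2$, $A=2$, $B=\sqrt m$, $H\ge1$ and $T\ge3m\ln(2Nm)$. Suppose that, on every instance, each agent sends at most $\beta$ bits in expectation. Then some instance satisfying Assumption~\ref{ass:lin} has
\[
\frac{\E[\Reg(T)]}{N}\ge c\sqrt{\frac{mT}{N_{\rm eff}}},\qquad N_{\rm eff}=\min\Big\{N,\;1+\frac{Np\beta\ln(2NT)}{m}\Big\}.
\]
\end{theorem}

\textbf{Discussion:} Only the first term of \eqref{eq:main} grows polynomially in $T$, and it shows the full speedup. It dominates the second term once $T\ge\widetilde\Omega(NmH^2)$. The channel enters only the last term, so even one bit per episode preserves the leading rate. By Theorem~\ref{th:lower}, that rate is optimal in $m$, $N$ and $T$ up to logarithms. The same theorem shows that an $S$-fold speedup, for $S$ above a constant, needs $\beta=\widetilde\Omega(Sm/(Np))$. For fixed $H$, the up-link price of a linear speedup is therefore $\widetilde\Theta(m/p)$ bits per agent.

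The result has three limitations. We do not claim that the powers of $H$ are optimal, and our leading term improves on that of \cite{liang} only when $m\ge\widetilde\Omega(H^2)$. Our bounds contain powers of $\log A$, so they are not near-linear for exponentially large action sets. Finally, our initial states are identically distributed, whereas \cite{liang} allows arbitrary ones.

The next corollary states the speedup as a sample complexity. Its second part removes the resets, so that each agent follows a single Markovian trajectory, as in \cite{dalfabbro}.

\begin{corollary}\label{cor}
Let $\epsilon\in(0,1]$, and let the output be any policy that is active after the last completed phase.

(a) The output is $\epsilon$-optimal with probability at least $1-\delta$ after
\begin{equation}\label{eq:pac}
T=\tO\Big(\frac{H^8m}{N\epsilon^2}+\frac{H^5m}{\epsilon}+\frac{H^2}{p}\Big(1+\frac mR\Big)\Big)
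\end{equation}
episodes per agent.

(b) Consider a time-homogeneous linear MDP with discount factor $\gamma$ and no resets. Suppose that one known policy $\pi_0$ induces an irreducible aperiodic chain, with stationary law $\nu$ and a known bound $\tau$ on its total variation mixing time. Let $H=\lceil(1-\gamma)^{-1}\ln\frac{2}{\epsilon(1-\gamma)}\rceil$, and let $T$ be as in \eqref{eq:pac}. Then $\tO((\tau+H)T)$ transitions per agent suffice to find, with probability at least $1-2\delta$, a possibly nonstationary policy whose discounted value from $\nu$ is within $\epsilon$ of optimal.

In both cases the communication bounds of Theorem~\ref{th:main} hold.
\end{corollary}

\section{Proof of the Main Result}
The schedule of \alg{} is deterministic. At most $NT$ distinct packets are sent, and all copies of a given one are erased with probability at most $e^{-L}$. We therefore analyze the run in which every message arrives. It agrees with the real run except with probability $NTe^{-L}\le\delta/3$.

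The outcome $(r,s')$ of a stored tuple is read in only one exchange, and the rest of its episode is never read. In particular, sketches use only the pairs $(s,a)$, so the outcomes in $\cE_h$ are untouched until elimination reaches step $h$. We may thus draw each outcome when it is first read. Consequently, \emph{given the targets and the pairs $(s,a)$ of a fit, its outcomes are independent and follow the law of the MDP.}

For a batch $\cD$, with $\phi=\phi(s,a)$, define the standard deviation and the ideal width
\[
\sigma[\cD](s,a)=\frac1N\Big(\sum_{i=1}^N\phi^\top\Lambda_i^{-1}\phi\Big)^{1/2},\qquad \varepsilon[\cD]=\min\big\{1,\sqrt L\,\sigma[\cD]+2\xi\big\}.
\]
Adding tuples to a batch can only decrease these quantities.

\textbf{Outline of the proof.} Lemma~\ref{lem:point} shows that sketches and fits are accurate at any fixed pair. This confines all failures to states that no policy is likely to reach. Lemma~\ref{lem:onpolicy} shows that the ideal width is small on average under the policy that collected the batch. Lemma~\ref{lem:key} turns such on-policy bounds into a bound for all active policies, and Lemma~\ref{lem:cover} applies it to \alg{}. Lemma~\ref{lem:elim} concludes that every policy surviving the phase is nearly optimal.

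\begin{lemma}\label{lem:point}
Fix $(s,a)$. For each sketch and each fit in the run, the corresponding inequality below holds at $(s,a)$ with probability at least $1-2e^{-L}$:
\begin{equation}\label{eq:point}
\varepsilon[\cD]\le w[\cD]\le4\sqrt L\,\varepsilon[\cD],\qquad\qquad |\hat g-g|\le Y\big(\sqrt L\,\sigma[\cD]+\xi\big).
\end{equation}
\end{lemma}
\begin{proof}
Condition on the pairs in the batch and on the target, and write $\sigma=\sigma[\cD](s,a)$.

Without rounding, $\langle\phi,u_j\rangle$ is a Rademacher sum $X_j$ with $\E X_j^2=\sigma^2$ and $\E X_j^4\le3\sigma^4$. The Paley--Zygmund inequality gives $\Pr(|X_j|\ge\sigma/2)\ge3/16$. Hoeffding's inequality gives $\Pr(|X_j|>2\sqrt L\sigma)\le2e^{-2L}$. Hence $\sigma/2\le\max_j|X_j|\le2\sqrt L\sigma$, except with probability $(13/16)^{5L}+10Le^{-2L}\le2e^{-L}$. Rounding changes the maximum by at most $\xi$. So the width, before truncation at $1$, lies between $\sqrt L\sigma+2\xi$ and $4L\sigma+6\sqrt L\xi$. This proves the first claim.

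By Assumption~\ref{ass:lin}, $g=\langle\phi,\theta\rangle$ with $\theta=\chi\theta_h^r+\sum_{s'}f(s')\mu_h(s')$ and $\|\theta\|\le BY$. Let $\phi_{i,l}$ and $y_{i,l}$ be the feature and target of the $l$-th tuple of agent $i$. Without rounding,
\[
\langle\phi,\hat\theta-\theta\rangle=\frac1N\sum_{i,l}\phi^\top\Lambda_i^{-1}\phi_{i,l}\,\big(y_{i,l}-\langle\phi_{i,l},\theta\rangle\big)-\frac\lambda N\sum_i\phi^\top\Lambda_i^{-1}\theta .
\]
In the first sum, the noise terms are independent and centered, and each ranges over an interval of length $Y$. Their squared coefficients add up to at most $\sigma^2$. The sum is thus at most $Y\sigma\sqrt{L/2}$ in absolute value, except with probability $2e^{-L}$. By Cauchy--Schwarz and $\Lambda_i\succeq\lambda I$, the second term is at most
\[
\frac{\sqrt\lambda\,\|\theta\|}N\sum_i(\phi^\top\Lambda_i^{-1}\phi)^{1/2}\le\sqrt{\lambda N}\,BY\sigma=Y\sigma
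\]
in absolute value. Now $1+\sqrt{L/2}\le\sqrt L$. Rounding adds at most $\xi$, and clipping does not increase the error, since $g\in[0,Y]$.
\end{proof}

Let $F_h$ be the set of states $s$ at which \eqref{eq:point} fails for some action and some step-$h$ sketch or fit of the run. Put $F_{H+1}=\emptyset$. There are at most $3T$ sketches and fits, so $\Pr(s\in F_h)\le6ATe^{-L}$ for each $s$. Define the deterministic measures $\nu_{h+1}(s')=\|\mu_h(s')\|$. They have mass at most $B$, and $P_h(\cdot|s,a)\le\nu_{h+1}$ for all $(s,a)$. By Markov's inequality, $\sum_{h\le H}\nu_h(F_h)\le\xi$ except with probability $6ATHBe^{-L}/\xi\le\delta/3$. In that case
\begin{equation}\label{eq:F}
\nu_1(F_1)\le\xi,\qquad P_h(F_{h+1}|s,a)\le\xi\quad\text{for all }h,s,a .
\end{equation}
Thus every policy, even one that depends on the sketches, is in $F_h$ at step $h$ with probability at most $\xi$. Outside $F_h$, \eqref{eq:point} implies that a fit and the width $w$ of its batch satisfy
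\begin{equation}\label{eq:fit}
|\hat g-g|\le Yw,\qquad\text{and}\qquad|\hat g-g|\le Y(w-\xi)\ \text{ whenever }w<1 .
\end{equation}

The next lemma explains why plain averaging needs no eigenvalue assumption. The pairs that some agent covers poorly have small total probability, and all other pairs enjoy the full speedup.

\begin{lemma}\label{lem:onpolicy}
Suppose that each agent has $n\ge L$ tuples in $\cD$, and that all the pairs $(s,a)$ are independent with a common law $d$. With probability at least $1-Ne^{-L}/\xi$,
\[
\E_{(s,a)\sim d}\,\varepsilon[\cD](s,a)\le\eta(n)\triangleq L\sqrt{\frac{6m}{Nn}}+\frac{6mL}{n}+3\xi .
\]
\end{lemma}
\begin{proof}
Let $q=\lfloor n/L\rfloor$, and let $\phi_1,\dots,\phi_q$ be the features of $q$ independent draws from $d$. For a pair $x$, put
\[
l(x)=\phi(x)^\top\Big(\lambda I+\sum_{j=1}^q\phi_j\phi_j^\top\Big)^{-1}\phi(x),\qquad\kappa(x)=\E\,\frac{l(x)}{1+l(x)} .
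\]
Draw $x\sim d$ independently and set $\phi_0=\phi(x)$. By the Sherman--Morrison formula,
\[
\frac{l(x)}{1+l(x)}=\phi_0^\top\Big(\lambda I+\sum_{j=0}^q\phi_j\phi_j^\top\Big)^{-1}\phi_0 .
\]
The $q+1$ quadratic forms of this type are exchangeable and sum to at most $m$. Hence $\E_{x\sim d}\,\kappa(x)\le m/(q+1)\le mL/n$. In particular, $d\{\kappa>1/6\}\le6mL/n$.

Now fix $x$ with $\kappa(x)\le1/6$. With probability at least $2/3$ we have $l(x)/(1+l(x))\le3\kappa(x)\le1/2$, and then $l(x)\le6\kappa(x)$. Each agent holds $L$ disjoint groups of $q$ pairs, and $\Lambda_i$ dominates the matrix of each group. So, except with probability $N3^{-L}$, all agents have $\phi(x)^\top\Lambda_i^{-1}\phi(x)\le6\kappa(x)$, which gives $\sigma[\cD](x)^2\le6\kappa(x)/N$.

By Markov's inequality, with probability at least $1-Ne^{-L}/\xi$, the pairs with $\kappa\le1/6$ that violate this last bound have $d$-mass at most $\xi$. Use $\varepsilon[\cD]\le1$ on these pairs and on $\{\kappa>1/6\}$. Jensen's inequality on the remaining pairs gives
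\[
\E_d\,\varepsilon[\cD]\le\xi+\frac{6mL}n+\sqrt{\frac{6L\,\E_d\kappa}{N}}+2\xi\le\eta(n).\qedhere
\]
\end{proof}

Given the past, the lemma applies to $\cD_h^k$ and $\cE_h^k$, with $d$ the law of $(s_h,a_h)$ under $\rho^k$. There are at most $T$ such batches. The conclusion therefore holds for all of them, except with probability $TNe^{-L}/\xi\le\delta/3$. \emph{Until the end of the proof of Theorem~\ref{th:main}, we assume this event and \eqref{eq:F}.} The remaining argument is deterministic.

We need a measure of the worst uncertainty that an active policy can meet. Given functions $c_h:\cS\times\cA\to[0,1]$, define $\Psi_{H+1}=0$ and
\begin{equation}\label{eq:Psi}
\Psi_h(s)=\max_{a\in\cA_h(s)}\big[c_h+(1-c_h)P_h\Psi_{h+1}\big](s,a)\in[0,1].
\end{equation}
If a visit to $(s,a)$ at step $h$ raises an alarm with probability $c_h(s,a)$, then $\Psi_h(s)$ is the largest probability with which an active policy can raise an alarm from $s$. The following lemma uses no linear structure.

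\begin{lemma}[\textbf{Key Technical Result}]\label{lem:key}
Let $\rho^1$ be uniform on the active sets. Let $G_h^k$ take values in $(0,1]$, let $U_h^k(s)=\sum_a\rho_h^k(a|s)G_h^k(s,a)$ and $U^k_{H+1}=0$, and let $\rho^{k+1}$ be given by \eqref{eq:update}. Suppose that \eqref{eq:F} holds, and that for all $k\in[K]$, $h\in[H]$, $s\notin F_h$ and $a\in\cA_h(s)$,
\begin{equation}\label{eq:super}
G^k_h(s,a)\ge\min\big\{1,\;c_h(s,a)+P_hU^k_{h+1}(s,a)+\xi\big\}.
\end{equation}
Then
\[
\E_{\nu_1}\Psi_1\le A^{H/K}\Big(\xi+\max_k\E_{\nu_1}U_1^k\Big).
\]
\end{lemma}
\begin{proof}
Let $\widetilde U^k_h$ equal $1$ on $F_h$ and $U_h^k$ elsewhere. Put $\Gamma_h=\big(\prod_k\widetilde U_h^k\big)^{1/K}$ and $\alpha=A^{1/K}$. We prove by backward induction that
\begin{equation}\label{eq:ind}
\Psi_h\le\alpha^{H+1-h}\,\Gamma_h .
\end{equation}
This is clear for $h=H+1$. It also holds on $F_h$, where $\Gamma_h=1$. Let $s\notin F_h$ and $a\in\cA_h(s)$. The updates \eqref{eq:update} telescope:
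\[
\prod_{k=1}^K\frac{G_h^k(s,a)}{U_h^k(s)}=\frac{\rho_h^{K+1}(a|s)}{\rho^1_h(a|s)}\le A .
\]
Therefore
\begin{equation}\label{eq:up}
\Big(\prod_kG_h^k(s,a)\Big)^{1/K}\le\alpha\,\Gamma_h(s).
\end{equation}
For a lower bound on the same quantity, \eqref{eq:F} gives $P_h\widetilde U^k_{h+1}\le\min\{1,P_hU^k_{h+1}+\xi\}$. So \eqref{eq:super} implies that, at $(s,a)$,
\[
G^k_h\ge c_h+(1-c_h)P_h\widetilde U_{h+1}^k\qquad\text{for every }k.
\]
As a vector indexed by $k$, the right side is a convex combination of $(1,\dots,1)$ and the vectors $(\widetilde U^k_{h+1}(s'))_k$. The geometric mean is monotone and concave on $\mathbb R_+^K$. Jensen's inequality and the induction hypothesis thus give, at $(s,a)$,
\[
\Big(\prod_kG_h^k\Big)^{1/K}\ge c_h+(1-c_h)P_h\Gamma_{h+1}\ge\alpha^{-(H-h)}\big[c_h+(1-c_h)P_h\Psi_{h+1}\big].
\]
Combining this with \eqref{eq:up} and maximizing over $a$ proves \eqref{eq:ind}. Finally, $\Gamma_1\le\frac1K\sum_k\widetilde U_1^k$ and $\E_{\nu_1}\widetilde U^k_1\le\xi+\E_{\nu_1}U_1^k$.
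\end{proof}

\begin{remark}
The left side of the conclusion is a maximum over all active policies. The right side involves only the $K$ policies that were played, each judged on its own data. No single $\rho^k$ has to explore well, and the number $K$ does not depend on $m$.
\end{remark}

From now on, fix a completed phase with batch size $n$. Write $\eta=\eta(n)$, and define $\Psi$ by \eqref{eq:Psi} with $c_h=\varepsilon[\cE_h]$.

\begin{lemma}\label{lem:cover}
We have $\E_{\nu_1}\Psi_1\le36\sqrt L\,H\eta$.
\end{lemma}
\begin{proof}
Let $s\notin F_h$. Since $\cE_h$ contains $\cE_h^k$, we have $w[\cE_h^k]\ge\varepsilon[\cE_h^k]\ge c_h$. If $w[\cD_h^k]=1$, then $G^k_h=1$. Otherwise \eqref{eq:fit} gives $w[\cD_h^k]+\hat g_h^k\ge P_hU^k_{h+1}+\xi$. In both cases \eqref{eq:super} holds.

In the other direction, \eqref{eq:G}, \eqref{eq:point} and \eqref{eq:fit} show that at every state
\[
G_h^k\le\mathbf 1_{F_h}+4\sqrt L\,\big(\varepsilon[\cE_h^k]+2\varepsilon[\cD_h^k]\big)+P_hU^k_{h+1}.
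\]
Take expectations along a trajectory of $\rho^k$ and sum over $h$. Lemma~\ref{lem:onpolicy} and \eqref{eq:F} give $\E_{\nu_1}U_1^k\le H\xi+12\sqrt LH\eta$. Now apply Lemma~\ref{lem:key}, using $A^{H/K}\le e$, $\xi\le\eta/3$ and $13e\le36$.
\end{proof}

Let $Q^\circ$, $V^\circ$ and $J^\circ$ be the optimal values of the MDP restricted to the active sets $\cA_h(s)$ of the phase.

\begin{lemma}\label{lem:elim}
Every policy $\pi$ supported on the new sets $\cA'_h(s)$ has $J^\circ-J(\pi)\le1300LH^3\eta$. At least one such policy has $J^\circ-J(\pi)\le H^2\xi$.
\end{lemma}
\begin{proof}
Write $w=w[\cE_h]$. We first show by backward induction that
\begin{equation}\label{eq:sandwich}
Q^-_h(s,a)\le Q_h^\circ(s,a)\le Q^+_h(s,a)\qquad(s\notin F_h,\ a\in\cA_h(s)).
\end{equation}
If $w=1$, the outer terms are $0$ and $H-h+1$. Otherwise, \eqref{eq:fit} gives
\[
\hat g_h^++Hw\ge\bar r_h+P_hV^+_{h+1}+H\xi\ge\bar r_h+P_hV^\circ_{h+1}=Q^\circ_h .
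\]
The second inequality uses \eqref{eq:F}, together with $V^+_{h+1}\ge V^\circ_{h+1}$ outside $F_{h+1}$ and $V^+_{h+1}\ge V^\circ_{h+1}-H$ on it. Symmetrically, $\hat g^-_h-Hw\le Q_h^\circ$. Clipping preserves both inequalities.

Next, let $W_h(s)=\max_{a\in\cA_h(s)}|Q_h^+-Q_h^-|(s,a)$ and $W_{H+1}=0$. Then $|V^+_h-V^-_h|\le W_h\le H$. We claim that
\begin{equation}\label{eq:W}
W_h(s)\le18\sqrt L\,H\,\Psi_h(s)\qquad(s\notin F_h).
\end{equation}
Assume this at step $h+1$, and let $s\notin F_h$. By \eqref{eq:fit}, \eqref{eq:point} and \eqref{eq:F},
\begin{align*}
|Q_h^+-Q_h^-|&\le4Hw+P_hW_{h+1}\\
&\le16\sqrt LHc_h+Hc_h+(1-c_h)P_hW_{h+1}\\
&\le(16\sqrt L+1)Hc_h+H\xi+18\sqrt LH(1-c_h)P_h\Psi_{h+1}.
\end{align*}
Since $\xi\le c_h$, this proves \eqref{eq:W}.

Let $s\notin F_h$ and $a\in\cA'_h(s)$. By \eqref{eq:sandwich}, $V_h^-(s)\le V_h^+(s)$, and so $Q_h^+(s,a)\ge V_h^-(s)$. Hence
\[
V_h^\circ(s)-Q_h^\circ(s,a)\le\big(V_h^+-V_h^-\big)(s)+\big(Q^+_h-Q^-_h\big)(s,a)\le36\sqrt LH\,\Psi_h(s).
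\]
By \eqref{eq:Psi}, $\Psi_h(s)\ge P_h\Psi_{h+1}(s,a)$ for every $a\in\cA_h(s)$. Thus $\E_\pi\Psi_h(s_h)\le\E_{\nu_1}\Psi_1$ for all $h$. Telescoping $V^\circ$ along a trajectory of $\pi$ gives
\[
J^\circ-J(\pi)=\sum_{h=1}^H\E_\pi\big[V_h^\circ(s_h)-Q_h^\circ(s_h,a_h)\big]\le36\sqrt LH^2\,\E_{\nu_1}\Psi_1+H^2\xi .
\]
Lemma~\ref{lem:cover} now gives the first assertion. For the second, \eqref{eq:sandwich} shows that every maximizer of $Q_h^\circ(s,\cdot)$ over $\cA_h(s)$ survives when $s\notin F_h$. A policy that plays such maximizers contributes to the last sum only on the sets $F_h$, for a total of at most $H^2\xi$.
\end{proof}

\textbf{Proof of Theorem~\ref{th:main}.} The three exceptional events above have total probability at most $\delta$. Suppose that none occurs. If phase $\ell$ is completed, then $2KHn_\ell\le T$, so $\ell\le L$ and $\xi\le1/n_\ell$. The second part of Lemma~\ref{lem:elim} shows that $J^\circ\ge J^*-(\ell-1)H^2\xi$ in phase $\ell$. By the first part, every policy $\pi$ that is active in phase $\ell+1$ satisfies
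\begin{equation}\label{eq:gap}
J^*-J(\pi)=O\left(L^2H^3\Big(\sqrt{\frac m{Nn_\ell}}+\frac m{n_\ell}\Big)\right).
\end{equation}
All policies played in a phase are active, because \eqref{eq:update} preserves supports.

Phase $\ell$ lasts $2KHn_\ell+(K+1)HD\le3KHn_\ell$ slots. Charge $H$ for each slot of the first phase, and use \eqref{eq:gap} for the later ones. This gives
\[
\frac{\Reg(T)}{N}\le6KH^2D+O(KH^4L^2)\sum_{\ell\text{ completed}}\Big(\sqrt{\frac{mn_\ell}{N}}+m\Big).
\]
The sum has at most $L$ terms, and $\sum_\ell\sqrt{n_\ell}=O(\sqrt{T/(KH)})$. Substituting $K\le HL$ and $D=O((1+mL^2/R)L/p)$ yields \eqref{eq:main}.

At most $L+1$ phases begin, and each has $(K+1)H$ exchanges. In an exchange, an agent sends $M\lceil L/p\rceil$ bits and receives $O(M)$ bits. The communication bounds follow. \hfill$\square$

\medskip
\textbf{Proof of Corollary~\ref{cor}.} For (a), take $T\ge6KHD$, so that the first phase is completed. Let $\ell$ be the last completed phase. Phases $1,\dots,\ell+1$ take at most $12KHn_\ell$ slots together, so $n_\ell\ge T/(12KH)$. By \eqref{eq:gap}, the output has suboptimality $\tO(H^4\sqrt{m/(NT)}+H^5m/T)$. This gives \eqref{eq:pac}.

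For (b), consider the $H$-step problem with initial law $\nu$ and rewards $\gamma^{h-1}r$. It satisfies Assumption~\ref{ass:lin}. The discounted value of any policy exceeds its $H$-step value by an amount in $[0,\epsilon/2]$, so it suffices to apply (a) with accuracy $\epsilon/2$. Before each episode, let the agent follow $\pi_0$ for $\tau\lceil\log_2(NT/\delta)\rceil$ transitions. Given the past, its state is then within $\delta/(NT)$ of $\nu$ in total variation. Coupling the $NT$ initial states one at a time shows that the run agrees with an episodic run, except with probability $\delta$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{th:lower}.} \emph{The instances.} Let $d=m-1$, $\cS=[d]$ and $\cA=\{\pm1\}$. Let $\phi(j,a)=(e_0+ae_j)/\sqrt2$, where $e_0,\dots,e_d$ is the standard basis. Initial states and all transitions are uniform. The first reward is Bernoulli with mean $1/2+a\vartheta_j$, and later rewards are zero. Draw $\vartheta$ uniformly from $[-\Delta,\Delta]^d$, with $\Delta\le1/4$ to be chosen. Assumption~\ref{ass:lin} holds with $B=\sqrt m$.

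Let $X_{i,t}$ be the first reward of agent $i$ in slot $t$ if it plays $+1$, and one minus that reward otherwise. In state $j$ this variable is Bernoulli with mean $q_j=1/2+\vartheta_j$, whichever action is played. So we may draw the vectors $X_i=(X_{i,t})_t$ in advance, given the states. Let $\omega$ collect the states, the erasures and all coins of the protocol. It is independent of $\vartheta$. Let $\Omega$ be the event that no agent starts in any one state more than $2T/d$ times. A Chernoff bound gives $\Pr(\Omega)\ge1-Nde^{-T/(3d)}\ge1/2$.

Let $\Pi$ be the list of delivered packets, with their senders and slots. Given $\omega$, every policy of agent $i$ is a function of $(X_i,\Pi)$.

\emph{The information available to one agent.} Fix $i$, $\omega\in\Omega$ and $\vartheta$. Let $I_j(\vartheta)$ be the Fisher information of $(X_i,\Pi)$ about $\vartheta_j$. The score $\zeta_k\in\mathbb R^d$ of $X_k$ has as its $j$-th entry the sum of $(X_{k,t}-q_j)/(q_j(1-q_j))$ over the slots in which agent $k$ starts in $j$. By Hoeffding's lemma,
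\[
\E e^{\langle u,\zeta_k\rangle}\le e^{v\|u\|^2/2}\quad\text{for all }u,\qquad v=15T/d .
\]
In particular, $\E\|\zeta_k\|^2\le vd$. The packets of an agent depend only on its own data, on $\omega$, and on packets delivered earlier. Each event $\{\Pi=y\}$ is therefore a product $\bigcap_k\{X_k\in\mathcal X_k(y)\}$, and the $X_k$ remain independent given $\Pi$.

Put $S_k(y)=\E[\zeta_k\,|\,X_k\in\mathcal X_k(y)]$. Jensen's inequality gives $e^{\langle u,S_k(y)\rangle}\le e^{v\|u\|^2/2}/\Pr(X_k\in\mathcal X_k(y))$. Take $u=S_k(y)/v$, take logarithms, and sum over $k$. We obtain
\[
\sum_k\|S_k(y)\|^2\le2v\ln\frac1{\Pr(\Pi=y)} .
\]
The score of $(X_i,\Pi)$ is $\zeta_i+\sum_{k\ne i}S_k(\Pi)$. Its terms are orthogonal, since by conditional independence each cross term has expectation $\E\langle\zeta_k,\zeta_{k'}\rangle=0$. Also $\E\|S_k(\Pi)\|^2\le vd$. With $\mathrm{Ent}$ denoting entropy, it follows that
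\[
\sum_jI_j(\vartheta)\le\min\{Nvd,\;vd+2v\,\mathrm{Ent}(\Pi\,|\,\omega,\vartheta)\}.
\]
If $b$ bits are delivered, $\Pi$ has a prefix-free description of length $1+O(b\ln(2NT))$. An erasure is independent of the packet it acts on, so $\E b\le Np\beta$. Conditioning on $\Omega$ at most doubles this expectation. Hence, for a universal $C'\ge4$,
\begin{equation}\label{eq:fisher}
\E\Big[\frac1d\sum_jI_j(\vartheta)\,\Big|\,\Omega\Big]\le\frac{C'TN_{\rm eff}}m .
\end{equation}

\emph{From information to regret.} Fix $\omega$ and all coordinates of $\vartheta$ other than $j$. Flipping the sign of $\vartheta_j$ changes the law of $(X_i,\Pi)$, in total variation, by at most
\[
t_j=\frac12\int_{-\Delta}^{\Delta}\sqrt{I_j(\vartheta)}\,d\vartheta_j .
\]
The probabilities that $\pi_{i,t}$ plays the wrong action in state $j$ under the two signs thus add up to at least $1-t_j$. A wrong action costs $2|\vartheta_j|$, the bound $t_j$ does not depend on $\vartheta_j$, and $\E|\vartheta_j|=\Delta/2$. Averaging over $j$, and using Jensen's inequality and \eqref{eq:fisher}, we get
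\[
\E\big[J^*-J(\pi_{i,t})\,\big|\,\Omega\big]\ge\frac\Delta2\Big(1-\Delta\sqrt{C'TN_{\rm eff}/m}\Big).
\]
Choose $\Delta=\frac12\sqrt{m/(C'TN_{\rm eff})}$, which is at most $1/4$ because $T\ge m$. Then the regret per agent, averaged over $\vartheta$, is at least $T\Delta/8$. Some $\vartheta$ attains this bound. \hfill$\square$

\end{document}
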